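# Backward Error Analysis for Inexact Newton Method under Quadratic Residual Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an inexact Newton sequence for $F(x)=0$ in real Banach spaces, with invertible derivatives at the iterates and quadratic residual control with constant $\eta$. Suppose that the scaled function values decrease by a factor $q<1$ at each step and that the relative residuals are at most $q$. We prove that the sequence is the exact Newton sequence of $\Phi\circ F'(x_0)^{-1}F$ for a single global diffeomorphism $\Phi$, which depends on the sequence. This diffeomorphism satisfies the integral form of the $\gamma$-condition with $\gamma=C(q)\eta$, where $C(q)$ is independent of the spaces and tends to the optimal value $1$ as $q\to0$. If the function values are nonzero and decrease superlinearly, we find the least possible local Lipschitz constant of $\Phi'$ exactly. In general $\Phi$ cannot be of class $C^2$. The hypotheses hold with $q=1/2$ under the semilocal criterion of Xu, Xiao and Liu. As an application, every sequence whose errors satisfy $e_{n+1}\le\eta e_n^2$ and $\eta e_0<1$ is the Newton sequence of a diffeomorphism.

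## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be continuously Fréchet differentiable. The standard method for the equation

$$F(x)=0\tag{1.1}$$

is Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\qquad n=0,1,2,\ldots.\tag{1.2}$$

Its semilocal theory was unified by Wang [1]. Put $G=F'(x_0)^{-1}F$, and let $L$ be a positive, nondecreasing, integrable function. One says that $G'$ satisfies the *weak Lipschitz condition with $L$ average* on $B(x_0,r)$ if

$$\|G'(x')-G'(x)\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|x'-x\|}L(u)\,du\quad\text{whenever }\|x-x_0\|+\|x'-x\|<r.\tag{1.3}$$

Wang proved that (1.2) converges if $\|G(x_0)\|\le\beta$, the majorizing function $\beta-t+\int_0^tL(u)(t-u)\,du$ has a least positive zero $t^*$, $\overline{B(x_0,t^*)}\subset D$, and (1.3) holds with $r=t^*$. A constant $L$ gives Kantorovich's theorem. The choice $L(u)=2\gamma/(1-\gamma u)^3$, $r=1/\gamma$, gives the integral form of the *$\gamma$-condition*, which is the form meant below.

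When the linear equations are solved only approximately, one obtains the inexact Newton method [2]:

$$x_{n+1}=x_n+s_n,\qquad F'(x_n)s_n=-F(x_n)+r_n,\qquad n=0,1,2,\ldots.\tag{1.4}$$

Semilocal theorems for several residual controls are given in [3–5]. Shen and Li [6] and Xu, Xiao and Liu [7] studied the quadratic control

$$\|F'(x_0)^{-1}r_n\|\le\eta\,\|F'(x_0)^{-1}F(x_n)\|^2,\qquad n=0,1,2,\ldots.\tag{1.5}$$

With $\alpha=\|G(x_0)\|$, the analysis in [7] rests on the function

$$\varphi(t)=\omega\alpha-t+\sigma t^2+\omega\int_0^tL(u)(t-u)\,du,\qquad0\le t\le R,\tag{1.6}$$

where $\eta<1$, $\sqrt\eta\,\omega\alpha\le1$, and

$$\omega=1+\sqrt\eta,\qquad\sigma=\frac{\eta(1+\sqrt\eta)\bigl(1+\int_0^RL(u)\,du\bigr)^2}{(1-\sqrt\eta)^2}.\tag{1.7}$$

(A further term $\lambda t$ with $\lambda\ge0$ is allowed there. It only strengthens the hypothesis, and we omit it.)

Now (1.6) is precisely Wang's majorizing function for the *exact* method, with $L$ replaced by $\omega L+2\sigma$. The residuals thus enter the estimates as if they were extra curvature of the operator. This suggests the following question.

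> Is an inexact Newton sequence under (1.5) the exact Newton sequence of one nearby operator? If so, how much extra curvature is needed?

We have not found this question in the literature. The closest results are of two kinds.

The first kind treats one step at a time. Dennis and Moré [8] and Dembo, Eisenstat and Steihaug [2] characterized superlinear convergence by asymptotic agreement with the Newton step. Cătinaş [9] showed that the inexact and quasi-Newton models are equivalent in this respect. These results perturb a different linear system at each step and do not produce an operator.

The second kind starts from a smooth iteration function. In one variable, a function having this iteration as its Newton map is found by a quadrature; see, for example, [11]. In several variables one has to linearize a vector field, as in the theorems of Poincaré and Sternberg [12] and in the theory of starlike mappings [13]. Under (1.5), however, the residuals are arbitrary and no iteration function is given.

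For linear problems, questions of the same type were answered by Greenbaum [14] and by Greenbaum, Pták and Strakoš [15].

In the present paper we answer the question in all real Banach spaces. Suppose that the $F'(x_n)$ are invertible, and that $\|G(x_{n+1})\|$ and $\|F'(x_0)^{-1}r_n\|$ are at most $q\|G(x_n)\|$ for some $q<1$. Theorem 3.1 shows that $\{x_n\}$ is the Newton sequence of $\Phi\circ G$, where $\Phi$ is a diffeomorphism of $X$ with $\Phi(0)=0$ and $\Phi'(0)=I$ that satisfies the $\gamma$-condition with $\gamma=C(q)\eta$. If the values $G(x_n)$ are nonzero and decrease superlinearly, the least possible Lipschitz constant of $\Phi'$ at the origin is exactly

$$2\limsup_{n\to\infty}\frac{\|F'(x_0)^{-1}r_n\|}{\|F'(x_0)^{-1}F(x_n)\|^2}.$$

The theorem applies with $q=1/2$ under the hypotheses of [7]. If $\eta$ is also small, then $\varphi$ is Wang's majorizing function for an operator that generates $\{x_n\}$ exactly (Corollary 3.4). The operators are built after the sequence is known, so these are backward error results, and we do not claim a new convergence criterion.

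One difficulty is that spaces such as $\ell^1$ and $C[0,1]$ have no Fréchet differentiable bump functions [18]. Extension theorems such as those in [16, 17], which assume smoothness of the norm, are therefore unavailable. We localize with disjoint intersections of half-spaces instead.

Section 2 contains three lemmas. The backward error theorems are proved in Section 3 and specialized in Section 4.

## 2. Preliminaries

Throughout, $F'(x_0)$ is invertible, $\alpha>0$ and $\eta>0$. For a sequence generated by (1.4), write

$$y_n=G(x_n),\qquad w_n=F'(x_0)^{-1}r_n,\qquad\varepsilon_n=\|y_n\|.\tag{2.1}$$

Then $G'(x_n)s_n=w_n-y_n$, and (1.5) reads $\|w_n\|\le\eta\varepsilon_n^2$.

We call $\{x_n\}$ the *Newton sequence* of $H$ if every $H'(x_n)$ is invertible and $H'(x_n)s_n=-H(x_n)$. For $H=\Phi\circ G$, the last equation is equivalent to

$$\Phi'(y_n)(y_n-w_n)=\Phi(y_n).\tag{2.2}$$

A $C^1$ map $\Phi$ is *normalized* if $\Phi(0)=0$ and $\Phi'(0)=I$. We write $\operatorname{Lip}(f)$ for the Lipschitz constant of $f$ on $X$ and $\operatorname{Lip}(f;a)$ for that on $\overline{B(0,a)}$. We also put $\operatorname{lip}(f)=\lim_{a\to0}\operatorname{Lip}(f;a)$.

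The first lemma interpolates prescribed vectors at the points $y_n$. The product used in its proof is the familiar device for constructing partitions of unity.

**Lemma 2.1.** *Let $\{y_n\}$ be a finite or infinite sequence of nonzero vectors in $X$, and let $\varepsilon_n=\|y_n\|$, with $\varepsilon_{n+1}=0$ if $n$ is the last index. Suppose that $\varepsilon_{n+1}<\delta_n<\varepsilon_n$ and $c_n\in\{1,2\}$, and put*

$$b_n=\frac{2}{c_n(\varepsilon_n-\delta_n)}+\sum_{k<n}\frac{2}{\delta_k-\varepsilon_{k+1}}.\tag{2.3}$$

*Then there are pairwise disjoint open convex sets $U_n\subset\{y:\|y\|>\delta_n\}$ and $C^1$ functions $h_n:X\to[0,c_n]$ with the following properties.*

1. *$h_n$ and $h_n'$ vanish outside $U_n$, and $h_n(y_n)=1$.*
2. *$\|h_n'(y)\|\le c_nb_n$ for all $y$, and $\operatorname{Lip}(h_n')\le c_nb_n^2$.*
3. *If $c_n=1$, then $h_n'(y_n)=0$. If $c_n=2$, then $h_n(y)\le2\|y\|/\varepsilon_n$.*

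*Moreover, let $v_n\in X$, with $b_n\|v_n\|\to0$ if the sequence is infinite. Then $E=\sum_nh_nv_n$ is of class $C^1$, $E(0)=0$, $E'(0)=0$, $E(y_n)=v_n$, and*

$$\operatorname{Lip}(E';a)\le\sup\{c_nb_n^2\|v_n\|:\delta_n<a\},\qquad a>0.\tag{2.4}$$

*Proof.* Define $S(u)=2u^2$ on $[0,1/2]$ and $S(u)=1-2(1-u)^2$ on $[1/2,1]$, with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Then $S\in C^1$, $|S'|\le2$, and $S'$ has Lipschitz constant $4$.

By the Hahn–Banach theorem, choose $p_n\in X^*$ with $\|p_n\|=1$ and $p_n(y_n)=\varepsilon_n$. Set

$$U_n=\{y:\ p_n(y)>\delta_n,\ \ p_k(y)<\delta_k\text{ for all }k<n\},$$

$$h_n(y)=c_n\,S\!\left(\frac{p_n(y)-\delta_n}{c_n(\varepsilon_n-\delta_n)}\right)\prod_{k<n}S\!\left(\frac{\delta_k-p_k(y)}{\delta_k-\varepsilon_{k+1}}\right).\tag{2.5}$$

The sets $U_n$ have the stated properties. Outside $U_n$, some factor in (2.5) vanishes together with its derivative.

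For $k<n$ we have $p_k(y_n)\le\varepsilon_{k+1}$, so at $y_n$ the $k$th factor of the product has value $1$ and derivative $0$. Since $c_nS(1/c_n)=1$ and $S'(1)=0$, this proves property 1 and the first half of property 3. If $c_n=2$ and $y\in U_n$, the inequality $S(u)\le\min\{2u,1\}$ for $u\ge0$ gives

$$h_n(y)\le2\min\left\{\frac{p_n(y)-\delta_n}{\varepsilon_n-\delta_n},\,1\right\}\le\frac{2p_n(y)}{\varepsilon_n}\le\frac{2\|y\|}{\varepsilon_n}.$$

Say that a function $f$ has *size $b$* if $|f|\le1$, $\|f'\|\le b$ and $\operatorname{Lip}(f')\le b^2$. By the product rule, a product of functions of sizes $b$ and $\tilde b$ has size $b+\tilde b$. The sizes of the $S$-factors in (2.5) are the summands in (2.3), and property 2 follows.

The derivatives of the terms $h_nv_n$ are nonzero on disjoint sets, and their supremum norms tend to zero. Hence the differentiated series converges uniformly. All terms vanish at $0$ with their derivatives, so $E$ is $C^1$ with the stated values.

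Finally, consider a partial sum $E_N$ and a segment in $\overline{B(0,a)}$. The segment meets each $U_n$ in an interval, and it does so only if $\delta_n<a$. It therefore splits into finitely many closed subsegments, on each of which $E_N'$ is either zero or the derivative of a single term with $\delta_n<a$. Adding the estimates over these subsegments proves (2.4) for $E_N$. Now let $N\to\infty$. □

If $\varepsilon_{n+1}\le q\varepsilon_n$ with $q<1$, one admissible choice is

$$c_n=1,\qquad\delta_n=\frac{1+q}{2}\,\varepsilon_n,\qquad\text{for which}\qquad b_n\le\frac4{1-q}\sum_{k\le n}\frac1{\varepsilon_k}\le\frac{4}{(1-q)^2\varepsilon_n}.\tag{2.6}$$

The second lemma turns a field of residuals into a change of coordinates. The limit formula in its proof is classical (cf. [12, 13]). We need it with explicit constants and only $C^{1,1}$ regularity.

**Lemma 2.2.** *Let $E:X\to X$ be of class $C^1$, with $E'$ bounded and Lipschitz and $E'(0)=0$. Suppose that $\|E(y)\|\le\theta\|y\|$ on $X$ for some $\theta<1$. Then there is a normalized $C^1$ diffeomorphism $\Phi$ of $X$ onto $X$, with $\Phi'$ Lipschitz on bounded sets, such that*

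$$\Phi'(y)\bigl(y-E(y)\bigr)=\Phi(y),\qquad y\in X.\tag{2.7}$$

*If $\operatorname{Lip}(E';a)\le2\gamma$ and $\gamma a<1$, then*

$$\operatorname{Lip}(\Phi';a)\le\frac{2\gamma}{(1-\gamma a)^3}.\tag{2.8}$$

*In particular, $\operatorname{lip}(\Phi')\le\operatorname{lip}(E')$. If $\operatorname{Lip}(E')\le2\gamma$, then $\Phi$ satisfies the $\gamma$-condition at $0$.*

*Proof.* Let $u_t$ be the flow of $\dot u=-u+E(u)$. It exists for all real $t$ and is $C^1$ in the initial value. Put $z_t=e^tu_t$ and $J_t(y)=z_t'(y)$. Then

$$\dot z_t=e^tE(u_t),\qquad\dot J_t=E'(u_t)J_t,\qquad J_0=I.$$

Since $\|\dot z_t\|\le\theta\|z_t\|$, Gronwall's inequality gives $\|u_t(y)\|\le e^{-(1-\theta)t}\|y\|$ for $t\ge0$. In particular, balls centered at $0$ are forward invariant.

Fix $a>0$ and $\gamma$ with $\operatorname{Lip}(E';a)\le2\gamma$. On $\overline{B(0,a)}$ we have $\|E'(y)\|\le2\gamma\|y\|$ and $\|E(y)\|\le\gamma\|y\|^2$. For $0\le t\le T$, the operators $W_{T,t}=J_TJ_t^{-1}$ satisfy on this ball

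$$\|W_{T,t}^{\pm1}\|\le\exp\int_t^T\|E'(u_s)\|\,ds\le M:=\exp\frac{2\gamma a}{1-\theta}.\tag{2.9}$$

Thus $\|\dot J_t\|\le2\gamma aMe^{-(1-\theta)t}$, and $J_t$ converges uniformly on the ball. Its limit is invertible because $\|J_t^{-1}\|\le M$. Since $z_t(0)=0$, $J_t(0)=I$ and $a$ is arbitrary,

$$\Phi(y)=\lim_{t\to\infty}e^tu_t(y)$$

defines a normalized local $C^1$ diffeomorphism on $X$.

By definition, $\Phi\circ u_t=e^{-t}\Phi$ for all real $t$. Differentiation at $t=0$ gives (2.7). The same identity shows that $\Phi$ is injective, because $\Phi$ is injective near $0$ and every orbit tends to $0$. It also shows that the range of $\Phi$, which contains a neighborhood of $0$, is invariant under positive dilations. Hence $\Phi$ is onto.

For $y,y'\in\overline{B(0,a)}$, variation of constants gives

$$J_T(y)-J_T(y')=\int_0^TW_{T,t}(y)\bigl[E'(u_t(y))-E'(u_t(y'))\bigr]J_t(y')\,dt.$$

Let $m_t$ be the supremum of $\|J_t\|$ on the ball. Then $\|u_t(y)-u_t(y')\|\le e^{-t}m_t\|y-y'\|$, so

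$$\|J_T(y)-J_T(y')\|\le2\gamma\|y-y'\|\int_0^T\|W_{T,t}(y)\|\,m_t^2\,e^{-t}\,dt.\tag{2.10}$$

By (2.9), it follows that $\operatorname{Lip}(\Phi';a)\le2\gamma M^3$.

Now suppose that $\gamma a<1$, and put $d(t)=1-\gamma a(1-e^{-t})$. From $\|\dot z_t\|\le\gamma e^{-t}\|z_t\|^2$ and comparison with the scalar equation, we get $\|z_t\|\le a/d(t)$. Hence $\|E'(u_t)\|\le-2\dot d(t)/d(t)$, and the first inequality in (2.9) yields

$$m_t\le\frac1{d(t)^2},\qquad\|W_{T,t}\|\le\frac{d(t)^2}{(1-\gamma a)^2}.$$

Since $\int_0^\infty e^{-t}d(t)^{-2}\,dt=(1-\gamma a)^{-1}$, (2.10) gives (2.8).

Letting $a\to0$ gives $\operatorname{lip}(\Phi')\le\operatorname{lip}(E')$. If $\operatorname{Lip}(E')\le2\gamma$, apply (2.8) to the pieces of finer and finer subdivisions of a segment. This gives (1.3) for $\Phi'$, centered at $0$, with $L(u)=2\gamma/(1-\gamma u)^3$. □

For the third lemma, put $\ell(t)=\int_0^tL(u)\,du$ and consider the following hypothesis.

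**(H)** The function $\varphi$ in (1.6), with some $\omega\ge1+\eta\alpha$ and $\sigma\ge\eta$, has a least zero $t^*\in(0,R]$. Moreover, $\overline{B(x_0,t^*)}\subset D$, and (1.3) holds with $r=t^*$.

The hypotheses of [7, Theorem 3.2] imply (H), since $\eta\alpha\le\sqrt\eta$ there. The convergence proof below is the usual majorant argument. We include it because we need the factor $1/2$.

**Lemma 2.3.** *Under* (H), *we have $\ell(t^*)<1$, and every sequence generated by* (1.4) *under* (1.5) *stays in $B(x_0,t^*)$ and converges to a solution of* (1.1). *Each $F'(x_n)$ is invertible, and*

$$\max\{\varepsilon_{n+1},\|w_n\|\}\le\tfrac12\varepsilon_n,\qquad\varepsilon_{n+1}=o(\varepsilon_n).\tag{2.11}$$

*Proof.* The function $\varphi$ is strictly convex, so $\varphi'(t^*)\le0$. Also $t^*\ge\omega\alpha\ge\alpha$. Therefore

$$\omega\ell(t^*)+2\eta\alpha\le\omega\ell(t^*)+2\sigma t^*\le1.\tag{2.12}$$

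The Newton sequence $\{t_n\}$ of $\varphi$, started at $t_0=0$, increases strictly to $t^*$. With $\Delta_n=t_{n+1}-t_n$, we have

$$\varphi(t_n)=|\varphi'(t_n)|\Delta_n\le(1-\ell(t_n))\Delta_n.$$

Assume inductively that $\|x_n-x_0\|\le t_n$, $\omega\varepsilon_n\le\varphi(t_n)$ and $\varepsilon_n\le\alpha$. This is true for $n=0$. Then $\|G'(x_n)-I\|\le\ell(t_n)<1$ and $\|w_n\|\le\eta\alpha\varepsilon_n$. So $G'(x_n)$ is invertible and

$$\|s_n\|\le\frac{\omega\varepsilon_n}{1-\ell(t_n)}\le\Delta_n.\tag{2.13}$$

In particular, $\|x_{n+1}-x_0\|\le t_{n+1}$. Taylor's formula and (1.3) give

$$\varepsilon_{n+1}\le\|s_n\|I_n+\eta\varepsilon_n^2,\qquad I_n=\int_0^1\bigl[\ell(t_n+\tau\Delta_n)-\ell(t_n)\bigr]d\tau.\tag{2.14}$$

Since $\omega\varepsilon_n\le\Delta_n$, it follows that $\omega\varepsilon_{n+1}\le\omega\Delta_nI_n+\sigma\Delta_n^2=\varphi(t_{n+1})$.

By convexity of $\ell$,

$$I_n\le\tfrac12\bigl(\ell(t^*)-\ell(t_n)\bigr)\le\tfrac12\ell(t^*)\bigl(1-\ell(t_n)\bigr).$$

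Together with (2.12)–(2.14), this gives $\varepsilon_{n+1}\le(\frac12\omega\ell(t^*)+\eta\alpha)\varepsilon_n\le\frac12\varepsilon_n$ and closes the induction. By (2.12), we also have $\|w_n\|\le\frac12\varepsilon_n$.

Convergence to a solution follows from (2.13) and $\varepsilon_n\to0$. Finally, $I_n\to0$ and $\ell(t^*)<1$, so (2.13) and (2.14) give $\varepsilon_{n+1}=o(\varepsilon_n)$. □

## 3. Backward Error Analysis

For $0<q<1$, define

$$\nu=\frac{\sqrt q}{1-q},\qquad C(q)=\left(\frac{1+2\nu}{1-\sqrt q}\right)^2.\tag{3.1}$$

Then $C(1/2)<171$, and $C(q)\to1$ as $q\to0$. The main result needs no Lipschitz condition on $F'$.

**Theorem 3.1.** *Let $\{x_n\}$ be generated by* (1.4) *under* (1.5), *with every $F'(x_n)$ invertible. Suppose that, for some $0<q<1$,*

$$\varepsilon_{n+1}\le q\varepsilon_n,\qquad\|w_n\|\le q\varepsilon_n,\qquad n=0,1,2,\ldots.\tag{3.2}$$

*Then there is a normalized $C^1$ diffeomorphism $\Phi$ of $X$ onto $X$, with $\Phi'$ Lipschitz on bounded sets, that has the following properties.*

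(i) *$\{x_n\}$ is the Newton sequence of $\Phi\circ F'(x_0)^{-1}F$.*

(ii) *$\Phi$ satisfies the $\gamma$-condition at $0$ with $\gamma=C(q)\eta$.*

(iii) *If $\varepsilon_n>0$ for all $n$ and $\varepsilon_{n+1}=o(\varepsilon_n)$, then*

$$\operatorname{lip}(\Phi')=2\eta^*,\qquad\eta^*:=\limsup_{n\to\infty}\frac{\|w_n\|}{\varepsilon_n^2}.\tag{3.3}$$

*In this case, every normalized map $\Psi$ that is defined near $0$ and satisfies* (2.2) *for all large $n$ has $\operatorname{lip}(\Psi')\ge2\eta^*$.*

*Proof.* If $y_N=0$, then $y_n=w_n=0$ for all $n\ge N$, and (2.2) holds trivially for these $n$. So we consider only the indices with $y_n\ne0$.

Let $q_n=\max\{\varepsilon_{n+1},\|w_n\|\}/\varepsilon_n$. If this number is zero, which can happen only at the last index, put $q_n=q$ instead. Thus $0<q_n\le q$. We apply Lemma 2.1 with

$$v_n=w_n,\qquad\delta_n=\sqrt{q_n}\,\varepsilon_n,\qquad c_n=\begin{cases}2,&q_n\le1/3,\\1,&q_n>1/3.\end{cases}$$

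For $k<n$, we have $\delta_k-\varepsilon_{k+1}\ge(\sqrt{q_k}-q_k)\varepsilon_k$ and $\varepsilon_n\le q^{n-1-k}q_k\varepsilon_k$. Hence

$$b_n\varepsilon_n\le\frac{2}{c_n(1-\sqrt{q_n})}+A_n,\qquad A_n:=\sum_{k<n}\frac{2\sqrt{q_k}}{1-\sqrt{q_k}}\,q^{n-1-k}\le\frac{2\nu}{1-\sqrt q}.\tag{3.4}$$

We claim that

$$c_n(b_n\varepsilon_n)^2\le2C(q).\tag{3.5}$$

For $c_n=2$ this is immediate from (3.4). If $c_n=1$, then $q>1/3$, so $\nu^2>1/2$ and $(2+2\nu)^2\le2(1+2\nu)^2$. This proves the claim.

By (1.5) and (3.5), $b_n\|w_n\|=O(\varepsilon_n)\to0$. So $E=\sum_nh_nw_n$ is $C^1$ with bounded derivative, $E'(0)=0$ and $E(y_n)=w_n$. By (2.4) and (3.5), $\operatorname{Lip}(E')\le2C(q)\eta$.

Next let $y\in U_n$. If $c_n=1$, then

$$\|E(y)\|\le\|w_n\|\le\sqrt{q_n}\,\delta_n\le\sqrt q\,\|y\|.$$

If $c_n=2$, property 3 of Lemma 2.1 gives $\|E(y)\|\le2q_n\|y\|\le\frac23\|y\|$. Outside the sets $U_n$, the map $E$ vanishes. Thus Lemma 2.2 applies with $\theta=\max\{\sqrt q,2/3\}$. It provides $\Phi$ and proves (ii).

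At $y=y_n$, equation (2.7) becomes (2.2). Both $\Phi'(y_n)$ and $G'(x_n)$ are invertible, so (i) holds.

Under the assumptions of (iii), $q_n\to0$. Hence $c_n=2$ for large $n$. Also $A_n\to0$, because $A_n$ is the convolution of a null sequence with a summable one. By (3.4),

$$\limsup_{n\to\infty}c_nb_n^2\|w_n\|\le2\eta^*.$$

Now (2.4) and Lemma 2.2 give $\operatorname{lip}(\Phi')\le\operatorname{lip}(E')\le2\eta^*$.

Conversely, let $\Psi$ be as in the statement. For large $n$, equation (2.2) gives

$$\Psi'(y_n)w_n=\Psi'(y_n)y_n-\Psi(y_n)=\int_0^1\bigl[\Psi'(y_n)-\Psi'(\tau y_n)\bigr]y_n\,d\tau.\tag{3.6}$$

The right side has norm at most $\frac12\operatorname{Lip}(\Psi';\varepsilon_n)\varepsilon_n^2$, and $\Psi'(y_n)\to I$. Hence $\operatorname{lip}(\Psi')\ge2\eta^*$. Taking $\Psi=\Phi$ completes the proof of (3.3). □

**Remark 3.2.** The $\gamma$-condition implies $\operatorname{lip}(\Phi')\le2\gamma$. By (iii), applied to a sequence with equality in (1.5), the factor $C(q)$ cannot be replaced by any number smaller than $1$. We do not know its best value for fixed $q$.

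Neither inequality in (3.2) can simply be omitted. If $w_n=y_n\ne0$, then (2.2) forces $\Phi(y_n)=0$, which contradicts injectivity. For the other inequality, take the real data $y_n=1/(n+2)$ and $w_n=(-1)^ny_n^2$. Equation (2.2) would make $w_n$ the value at $y_n$ of the function $y-\Phi(y)/\Phi'(y)$, whose Lipschitz constant on $[-a,a]$ is $O(a)$. But $|w_{n+1}-w_n|/|y_{n+1}-y_n|\to2$.

We now return to the semilocal setting. A variant of the construction keeps the derivatives at all the iterates and gives an explicit $L$ average.

**Theorem 3.3.** *Assume* (H), *and let $\{x_n\}$ be generated by* (1.4) *under* (1.5). *Then Theorem 3.1 applies with $q=1/2$, so that $\gamma<171\eta$.*

*Moreover, $\{x_n\}$ is the Newton sequence of a $C^1$ operator $H:D\to X$ with the same zeros as $F$, such that*

$$H'(x_n)=G'(x_n)\ \text{ for all }n,\qquad\sup_{x\in D}\|H(x)-G(x)\|\le\eta\alpha^2.\tag{3.7}$$

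*The derivative $H'$ satisfies the weak Lipschitz condition on $B(x_0,t^*)$ with the average*

$$\tilde L(u)=(1+16\eta\alpha)L(u)+256\eta\bigl(1+\ell(t^*)\bigr)^2.\tag{3.8}$$

*Proof.* The first assertion follows from Lemma 2.3.

For the second, apply Lemma 2.1 to the nonzero $y_n$, with $v_n=w_n$ and the choice (2.6) for $q=1/2$. Then $b_n\le16/\varepsilon_n$, so $E(y_n)=w_n$, $E'(y_n)=0$, and

$$\|E(y)\|\le\eta\alpha^2,\qquad\|E'(y)\|\le16\eta\alpha,\qquad\operatorname{Lip}(E')\le256\eta.$$

Put $H=G-E\circ G$. Then (3.7) holds, and $H(x_n)=y_n-w_n=-H'(x_n)s_n$. On $U_n$ we have $\|E(y)\|\le\frac12\varepsilon_n\le\frac23\|y\|$, so $H$ and $G$ have the same zeros.

For $x,x'$ as in (1.3) with $r=t^*$, write

$$H'(x')-H'(x)=\bigl[I-E'(G(x'))\bigr]\bigl[G'(x')-G'(x)\bigr]-\bigl[E'(G(x'))-E'(G(x))\bigr]G'(x).$$

Since $\|G'\|\le1+\ell(t^*)$ on $B(x_0,t^*)$, this gives (3.8). □

Formula (3.8) has the same form as $\omega L+2\sigma$ with the constants (1.7). Both terms arise from the chain rule for a change of coordinates in the target space.

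**Corollary 3.4.** *Assume* (H) *and one of the following:*

(a) *$\omega\ge1+16\eta\alpha$ and $\sigma\ge512\eta$;*

(b) *$\omega$ and $\sigma$ are given by* (1.7), *and $\sqrt\eta\,\bigl(16\alpha+1024/L(0)\bigr)\le1$.*

*Then every sequence generated by* (1.4) *under* (1.5) *is the Newton sequence of an operator that satisfies the hypotheses of Wang's theorem with the majorizing function $\varphi$.*

*Proof.* The operator $H$ of Theorem 3.3 has $H'(x_0)=I$ and $\|H(x_0)\|\le\alpha+\eta\alpha^2\le\varphi(0)$. Since $\ell(t^*)<1$, we have $\tilde L\le(1+16\eta\alpha)L+1024\eta$. In both cases this is at most $\omega L+2\sigma$. □

The next result matches the size of the residuals with the smoothness of the change of coordinates. It does not assume (1.5).

**Theorem 3.5.** *Let $\{x_n\}$ be generated by* (1.4), *with $0<\varepsilon_{n+1}\le q\varepsilon_n$ for some $q<1$. A normalized map $\Phi$, defined near $0$ and satisfying* (2.2) *for all large $n$, exists*

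(i) *in the class $C^1$ if and only if $\|w_n\|=o(\varepsilon_n)$;*

(ii) *in the class $C^{1,\kappa}$, $0<\kappa\le1$, if and only if $\|w_n\|=O(\varepsilon_n^{1+\kappa})$;*

(iii) *in the class $C^2$ if and only if $w_n=Q(y_n,y_n)+o(\varepsilon_n^2)$ for some bounded symmetric bilinear map $Q$.*

*Proof.* In each case necessity follows from (3.6), with $Q=\frac12\Phi''(0)$ in (iii). For sufficiency we use Lemma 2.1 with the choice (2.6), so that $b_n=O(1/\varepsilon_n)$.

In (i) and (ii), take $v_n=w_n$ and $\Phi=I-E$. This map is $C^1$, normalized, and satisfies (2.2), which proves (i). In (ii), the terms $f_n=h_nw_n$ satisfy

$$\|f_n'(y)-f_n'(z)\|\le K\min\{\varepsilon_n^\kappa,\ \varepsilon_n^{\kappa-1}\|y-z\|\}\le K\|y-z\|^\kappa$$

with $K$ independent of $n$. At most two terms contribute to $E'(y)-E'(z)$, so $E\in C^{1,\kappa}$.

In (iii), replace $S$ in (2.5) by a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. This multiplies the sizes of all factors by one fixed constant. Take

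$$v_n=w_n-Q(y_n,y_n)+2Q(y_n,w_n)=o(\varepsilon_n^2).$$

The second derivatives of the terms $h_nv_n$ are nonzero on disjoint sets, and their supremum norms tend to zero. So $E\in C^2$. The map $\Phi(y)=y+Q(y,y)-E(y)$ is normalized, and both sides of (2.2) equal $y_n-w_n+2Q(y_n,y_n-w_n)$. □

## 4. Application

We specialize the results to Lipschitz continuous derivatives and then to the $\gamma$-condition.

### 4.1. Kantorovich-Type Condition

Let $L$ be constant, and put $\omega=1+16\eta\alpha$ and $K=\omega L+1024\eta$. With $\sigma=512\eta$, we have $\varphi(t)=\omega\alpha-t+Kt^2/2$. Corollary 3.4 then takes the following form.

**Corollary 4.1.** *Suppose that $2\omega\alpha K\le1$, and let $t^*=(1-\sqrt{1-2\omega\alpha K})/K$. Assume that $G'$ is $L$-Lipschitz on $\overline{B(x_0,t^*)}\subset D$. Then every sequence generated by* (1.4) *under* (1.5) *is the Newton sequence of an operator $H$ with $H'(x_0)=I$ and $\|H(x_0)\|\le\omega\alpha$, whose derivative is $K$-Lipschitz on this ball.*

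Consequently, the error bounds known under Kantorovich's hypotheses, such as the upper and lower bounds of Gragg and Tapia [19], hold for the inexact iterates with these constants.

Our results also give a converse to the local theory of Newton's method. For $F(x)=x-x^*$, *every* sequence in $X$ is generated by (1.4), with $y_n=x_n-x^*$ and $w_n=y_{n+1}$.

**Corollary 4.2.** *Let $\{x_n\}$ be a sequence in a real Banach space $X$, let $x^*\in X$, and suppose that the numbers $e_n=\|x_n-x^*\|$ satisfy*

$$e_{n+1}\le\eta e_n^2\quad(n=0,1,2,\ldots),\qquad0<\eta e_0<1.\tag{4.1}$$

*Then $\{x_n\}$ is the Newton sequence of a diffeomorphism $H$ of $X$ onto $X$, with $H(x^*)=0$, $H'(x^*)=I$, and $H'$ Lipschitz on bounded sets. It satisfies the $\gamma$-condition at $x^*$ with $\gamma=C(\eta e_0)\eta$.*

*If no $e_n$ vanishes, then the Lipschitz constant of $H'$ on $B(x^*,a)$ tends to $2\limsup e_{n+1}/e_n^2$ as $a\to0$. No $C^1$ operator with this Newton sequence, value $0$ at $x^*$ and derivative $I$ at $x^*$ has a smaller limit.*

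*Proof.* By induction, (3.2) holds with $q=\eta e_0$. Apply Theorem 3.1 and put $H(x)=\Phi(x-x^*)$. □

In the same way, let $x_n\to x^*$ Q-superlinearly, with $x_n\ne x^*$ for all $n$. By Theorem 3.5(i), some tail of $\{x_n\}$ is the Newton sequence of a $C^1$ operator that vanishes at $x^*$ and has an invertible derivative there. This gives a literal form to a remark of J. Dennis recorded in [10]: "If an algorithm converges unreasonably fast, it must be Newton's method."

### 4.2. γ-Condition

The factor $C(q)$ comes from interpolating arbitrary residuals. It disappears when the residuals follow a smooth rule, and then one change of coordinates serves all sequences.

**Corollary 4.3.** *Let $E$ satisfy the hypotheses of Lemma 2.2, with $\operatorname{Lip}(E')\le2\eta$. Then there is a normalized diffeomorphism $\Phi$ that satisfies the $\gamma$-condition with $\gamma=\eta$ and has the following property. At every $x\in D$ where $G'(x)$ is invertible, the inexact step $s$ defined by $G'(x)s=-G(x)+E(G(x))$ is the exact Newton step for $\Phi\circ G$.*

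*Proof.* Apply (2.7) with $y=G(x)$. □

The value $\gamma=\eta$ is attained. On $X=\mathbb R$, let $E(y)=\eta y^2$ for $|y|\le1/(4\eta)$, and continue $E$ along its tangents outside this interval. On the interval, (2.7) gives

$$\Phi(y)=\frac{y}{1-\eta y}=y+\frac{\eta y^2}{1-\eta y},\tag{4.2}$$

and equality holds in (2.8) for $a\le1/(4\eta)$. Thus the extremal rule for the quadratic control (1.5) corresponds to the extremal function for the $\gamma$-condition.

Finally, the $\gamma$-condition is often stated as a bound on a continuous second derivative, as in [7, Section 4.2]. Theorem 3.1 cannot hold in that form. On $\mathbb R$, take $F(x)=x$ and

$$x_{n+1}=(-1)^n\eta x_n^2,\qquad0<\eta|x_0|<1.\tag{4.3}$$

Here (1.5) holds with equality, but $w_n/y_n^2=(-1)^n\eta$ has no limit. By Theorem 3.5(iii), no $C^2$ function with a simple zero at $0$ has (4.3) as its Newton sequence. By Corollary 4.2, a diffeomorphism with locally Lipschitz derivative does. The integral form (1.3) is therefore essential for these results.

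## References

[1] X. H. Wang, "Convergence of Newton's method and inverse function theorem in Banach space," *Mathematics of Computation*, vol. 68, pp. 169–186, 1999.

[2] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, "Inexact Newton methods," *SIAM Journal on Numerical Analysis*, vol. 19, pp. 400–408, 1982.

[3] X. P. Guo, "On semilocal convergence of inexact Newton methods," *Journal of Computational Mathematics*, vol. 25, pp. 231–242, 2007.

[4] W. P. Shen and C. Li, "Kantorovich-type convergence criterion for inexact Newton methods," *Applied Numerical Mathematics*, vol. 59, pp. 1599–1611, 2009.

[5] O. P. Ferreira and B. F. Svaiter, "A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance," *Journal of Complexity*, vol. 28, pp. 346–363, 2012.

[6] W. P. Shen and C. Li, "Smale's α-theory for inexact Newton methods under the γ-condition," *Journal of Mathematical Analysis and Applications*, vol. 369, pp. 29–42, 2010.

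[7] X. Xu, Y. Xiao, and T. Liu, "Semilocal convergence analysis for inexact Newton method under weak condition," *Abstract and Applied Analysis*, vol. 2012, Article ID 982925, 2012.

[8] J. E. Dennis and J. J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods," *Mathematics of Computation*, vol. 28, pp. 549–560, 1974.

[9] E. Cătinaş, "The inexact, inexact perturbed, and quasi-Newton methods are equivalent models," *Mathematics of Computation*, vol. 74, pp. 291–301, 2005.

[10] P. Deuflhard, "A short history of Newton's method," *Documenta Mathematica*, Extra Volume ISMP, pp. 25–30, 2012.

[11] A. Ben-Israel, "Newton's method with modified functions," *Contemporary Mathematics*, vol. 204, pp. 39–50, 1997.

[12] S. Sternberg, "Local contractions and a theorem of Poincaré," *American Journal of Mathematics*, vol. 79, pp. 809–824, 1957.

[13] I. Graham and G. Kohr, *Geometric Function Theory in One and Higher Dimensions*, Marcel Dekker, New York, 2003.

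[14] A. Greenbaum, "Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences," *Linear Algebra and Its Applications*, vol. 113, pp. 7–63, 1989.

[15] A. Greenbaum, V. Pták, and Z. Strakoš, "Any nonincreasing convergence curve is possible for GMRES," *SIAM Journal on Matrix Analysis and Applications*, vol. 17, pp. 465–469, 1996.

[16] D. Azagra, E. Le Gruyer, and C. Mudarra, "Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces," arXiv:1706.02235.

[17] E. Bruè, S. Di Marino, and F. Stra, "Linear Lipschitz and $C^1$ extension operators through random projection," arXiv:1801.07533.

[18] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[19] W. B. Gragg and R. A. Tapia, "Optimal error bounds for the Newton–Kantorovich theorem," *SIAM Journal on Numerical Analysis*, vol. 11, pp. 10–13, 1974.
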